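# A Short Proof of Near-Optimal Edge Evaluation in Generalized Binomial Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A motion planner with a library of candidate paths must decide which edges to check for collision, and every check is costly. For independent edges, Choudhury, Javdani, Srinivasa and Scherer proposed the greedy policy BiSECt. They bounded its expected cost by $2m\log(1/p^h_{\min})+1$ times the optimum, where $m$ is the number of paths and $p^h_{\min}$ is the probability of the least likely world. The known route to this bound uses adaptive submodularity and a general theorem on stochastic covering. We give a proof that uses neither. Bayes' rule and one union bound limit the cost of each edge that BiSECt selects. It follows, for arbitrary costs, that the ratio is at most the number of edges, which is always below the original factor. The optimum here is that of the covering problem in the original analysis. If the optimum may instead stop once all paths are blocked, we show that the original bound holds for equal costs and is false for arbitrary costs.

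## 1 Introduction

Collision checks dominate the running time of many motion planners. Candidate paths share edges, so one check can say something about many paths, and the order of the checks matters.

Choudhury et al. [4] model the edges as independent Bernoulli variables and select them greedily with respect to a surrogate objective. Their main result (Theorem 1 of [4]) is that the greedy policy $\pi_{DRD}$ satisfies

$$c(\pi_{DRD})\le c(\pi^*)\left(2m\log\frac1{p^h_{\min}}+1\right). \tag{1}$$

The proof first establishes adaptive submodularity, through several pages of derivative estimates. It then invokes a general guarantee for greedy covering.

Our starting point is that the logarithm in (1) is large. With $n$ edges there are $2^n$ worlds, so $p^h_{\min}\le 2^{-n}$ and the factor exceeds $n$. It therefore suffices to bound the cost of each greedy choice separately, without measuring the progress of the surrogate over time. We show that each choice costs at most one common random variable, whose mean is the optimal cost.

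Our contributions are as follows.

1. We prove $c(\pi_{DRD})\le n\,c(\pi^*)$ for arbitrary positive costs, which implies (1). The whole proof is identity (3) and Appendices A and B, and it relies on no outside result.
2. We show that the factor $n$ is nearly tight for BiSECt.
3. We separate two stopping rules that appear in [4], and determine for each whether (1) holds.

## 2 Problem Formulation

### 2.1 Path Identification with Independent Bernoulli Tests

Edges are called *tests* and paths are called *regions*. Each test $u\in\mathcal T=\{1,\dots,n\}$ has a cost $c(u)>0$ and an outcome $X_u\in\{0,1\}$. Outcomes are independent, with $P(X_u=1)=\theta_u$. A *world* is a vector of all $n$ outcomes, and the least likely world has probability

$$p^h_{\min}=\prod_u\min(\theta_u,1-\theta_u)\le 2^{-n}.$$

We take $0<\theta_u<1$, since otherwise (1) is vacuous. The logarithm in (1) may be natural or binary.

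The regions $R_1,\dots,R_m$ are nonempty subsets of $\mathcal T$. A region $R$ is *valid* if $X_u=1$ for all $u\in R$, and $\neg R$ denotes the event that it is not. Let $\mathbf x_A$ be the observed outcomes of a set $A$ of tests. A region is *active* at $\mathbf x_A$ if none of its tests has been seen to fail. It is *validated* if all of them have been seen to pass.

A *policy* $\sigma$ uses the outcomes seen so far either to select an unperformed test or to stop. If $S$ is the random set of tests it performs, its cost is $c(\sigma)=\mathbb E[c(S)]$, where $c(S)=\sum_{u\in S}c(u)$.

### 2.2 Covering and Deciding Policies

Problem (2) of [4] asks for a validated region in every world, but some worlds have no valid region. Two ways of stopping in those worlds appear in [4].

- A **covering** policy validates a region if one is valid, and otherwise performs every test in $\bigcup_rR_r$.
- A **deciding** policy validates a region if one is valid, and otherwise finds a failed test in every region.

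The guarantee in [4] is derived for its problem (11), in which the surrogate must be driven to its final value. That value is taken there to be $1$ once all tests have been observed. We check in Section 4.1 that the policies reaching the final value are exactly the covering policies. Accordingly, **$\pi^*$ denotes an optimal covering policy**.

Deciding policies follow the stopping rule in Section 2.2 and Algorithm 1 of [4]. We compare against them in Section 5.

## 3 Related Work

BiSECt adapts the DiRECt algorithm of Chen et al. [3], which combines several EC² objectives [8]. The proof of (1) in [4] cites Theorem 2 of [3], which rests on the covering theorem of Golovin and Krause [7]. That theorem claims a ratio of $1+\ln(Q/\eta)$, where $Q$ is the target value and $\eta$ is the smallest gap below it. Nan and Saligrama [12] found an error in its proof, and the revised version of [7] obtains the square of this ratio. For general adaptive submodular objectives, Al-Thani et al. [2] prove $4(1+\ln(Q/\eta))$, and Harris and Nagarajan [9] show that the leading constant cannot be $1$.

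For independent tests, Hellerstein et al. [10] restore the ratio $1+\ln(Q/\eta)$, and Parthasarathy [13] treats stochastic set cover. The simplest route to (1) that we know from the literature is to verify submodularity of the surrogate, account for worlds with no valid region, and apply such a theorem. The covering theorem then carries most of the work. Our argument removes all three steps. It does not reprove those general theorems, whose bounds can be far below $n$ for other objectives.

The closest earlier arguments concern the evaluation of Boolean functions. Testing in order of increasing cost is a well-known $n$-approximation, because each test costs no more than the cheapest certificate (see Kaplan et al. [11] and Deshpande et al. [6]). We apply this pattern to BiSECt, which does not test in cost order. Lemma 1 is a counterpart of the standard fact that a greedily chosen set costs no more than an optimal set cover (cf. Chvátal [5]).

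Two further ingredients are borrowed. The *neighbor property* of [6] says that whether a policy performs a test does not depend on that test's outcome. Allen et al. [1], following [11], use this fact to charge both outcomes of a test to one of them, weighted by its inverse probability. What we add is Lemma 1 for the BiSECt surrogate and the observation that it suffices for (1).

## 4 A Direct Analysis of Bernoulli Subregion Edge Cutting

### 4.1 Preliminaries: The surrogate and the greedy rule

The surrogate of [4, Eq. (12)] is $f_{\rm DRD}=1-g$, where

$$g(\mathbf x_A)=\prod_{r=1}^m\frac{P(\neg R_r\mid\mathbf x_A)\,P(\mathbf x_{A\cap R_r})^2}{P(\neg R_r)}. \tag{2}$$

Here $P(\mathbf x_{A\cap R_r})$ is the prior probability of the outcomes observed inside $R_r$. Note that $g(\mathbf x_A)>0$ exactly when no region is validated.

Suppose that $g(\mathbf x_A)>0$, and observe $X_u=b$ for some $u\notin A$. By independence, the $r$-th factor of (2) is unchanged if $u\notin R_r$. If $u\in R_r$, it is multiplied by

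$$P(X_u=b)^2\,\frac{P(\neg R_r\mid\mathbf x_A,X_u=b)}{P(\neg R_r\mid\mathbf x_A)}.$$

Bayes' rule therefore gives

$$g(\mathbf x_A,X_u=b)=g(\mathbf x_A)\prod_{r:\,u\in R_r}P(X_u=b)\,P(X_u=b\mid\mathbf x_A,\neg R_r). \tag{3}$$

Every term in this product is a probability. In particular, until a region is validated, each test in $\bigcup_rR_r$ strictly decreases $g$. So a policy reaches the final value $f_{\rm DRD}(\mathbf x_{\mathcal T})$ in every world exactly when it is covering.

The *gain* of an unperformed test is

$$\Delta(u)=g(\mathbf x_A)-\mathbb E\,[g(\mathbf x_A,X_u)].$$

While some region is active and none is validated, BiSECt selects a test maximizing $\Delta(u)/c(u)$ among the unperformed tests of active regions. Ties are broken arbitrarily. Lemma 1 and Theorem 1 also hold, with the same proofs, for the variant that maximizes over all unperformed tests in $\bigcup_rR_r$ and runs until it has covered. We write $\pi_{DRD}$ for either policy.

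### 4.2 A simple subproblem: One test versus one region

Any active region limits what the greedy policy will pay for its next test.

**Lemma 1.** *If $\pi_{DRD}$ selects $t$ at $\mathbf x_A$, and $R$ is active at $\mathbf x_A$, then*

$$c(t)\le\sum_{u\in R\setminus A}\frac{c(u)}{\theta_u}.$$

*Proof.* See Appendix A.

### 4.3 Bounding the cost of the whole policy

A valid region stays active throughout the run, so it limits every greedy choice. The weights $1/\theta_u$ disappear in expectation, since a performed test passes with probability $\theta_u$.

**Theorem 1.** *For arbitrary positive costs,*

$$c(\pi_{DRD})\le n\,c(\pi^*)\le c(\pi^*)\left(2m\log\frac1{p^h_{\min}}+1\right).$$

*Proof.* See Appendix B.

No substantially better bound in terms of $n$ alone is possible.

**Theorem 2.** *For $n\ge2$, the supremum of $c(\pi_{DRD})/c(\pi^*)$ over instances with $n$ tests is at least $n-(n-1)2^{-2^{n-2}}$.*

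*Proof.* See Appendix C.

## 5 Comparison with Policies that Stop Early

A deciding policy can be much cheaper than a covering one, so it is a more demanding benchmark. In this section $\pi_{DRD}$ is BiSECt itself, which stops when no region is active. Let $G$ be the set of tests it performs, let $V$ be the event that some region is valid, and let $\theta_{\min}=\min_u\theta_u$.

**Theorem 3.** *Let $\sigma$ be any deciding policy.*

- *(a) For arbitrary costs, $\mathbb E[c(G)\mathbf 1_V]\le n\,c(\sigma)$.*
- *(b) For equal costs, $c(\pi_{DRD})\le n\,c(\sigma)$.*
- *(c) For arbitrary costs, $c(\pi_{DRD})\le n\,(1+1/\theta_{\min})\,c(\sigma)$.*

*Proof.* See Appendix D.

Thus (1) also holds against the best deciding policy when costs are equal, or when $1+1/\theta_{\min}\le2m\ln2$. The latter condition is met, for example, if $\theta_{\min}\ge0.1$ and $m\ge8$. Some restriction is necessary.

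**Theorem 4.** *If $\pi^*$ is replaced by an optimal deciding policy, (1) is false for an instance with three tests, two regions and unequal costs. It remains false if both costs are conditioned on $V$.*

*Proof.* See Appendix E.

## 6 Conclusion

We proved the main guarantee for BiSECt by bounding the cost of one test at a time, and obtained the smaller, nearly tight factor $n$. The proof is short because, for independent tests, the factor in (1) is no better than the one achieved by testing in order of cost. An explanation of the good empirical performance reported in [4] will need further assumptions on the instances.

## References

[1] S. R. Allen, L. Hellerstein, D. Kletenik, and T. Ünlüyurt. Evaluation of DNF formulas. arXiv:1310.3673, 2013.

[2] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.

[3] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause. Submodular surrogates for value of information. In *AAAI*, 2015.

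[4] S. Choudhury, S. Javdani, S. Srinivasa, and S. Scherer. Near-optimal edge evaluation in explicit generalized binomial graphs. arXiv:1706.09351, 2017.

[5] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[6] A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726, 2013.

[7] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011. Revised in 2017, arXiv:1003.3967.

[8] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

[9] B. Harris and V. Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.

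[10] L. Hellerstein, D. Kletenik, and S. Parthasarathy. A tight bound for stochastic submodular cover. *JAIR*, 71:347–370, 2021.

[11] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *STOC*, 2005.

[12] F. Nan and V. Saligrama. Comments on the proof of adaptive submodular function minimization. arXiv:1705.03771, 2017.

[13] S. Parthasarathy. Adaptive greedy algorithms for stochastic set cover problems. arXiv:1803.07639, 2018.

# Appendices

## A Proof of Lemma 1

Write $g=g(\mathbf x_A)>0$. For $u\in R\setminus A$, put $q_u=P(X_u=0\mid\mathbf x_A,\neg R)$. By (3), the outcome $X_u=0$ does not increase $g$, and the outcome $X_u=1$ multiplies it by at most $1-q_u$. Hence

$$\Delta(u)\ge g\,\theta_u\,q_u. \tag{4}$$

The test $u$ was a candidate when $t$ was selected, and no gain exceeds $g$. So

$$\frac{\theta_uq_u}{c(u)}\le\frac{\Delta(u)}{g\,c(u)}\le\frac{\Delta(t)}{g\,c(t)}\le\frac1{c(t)},\qquad\text{that is,}\qquad c(t)\,q_u\le\frac{c(u)}{\theta_u}. \tag{5}$$

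Since $R$ is active, it can be invalid only if some test in $R\setminus A$ fails. The union bound gives $\sum_{u\in R\setminus A}q_u\ge1$. Summing (5) over $u\in R\setminus A$ proves the lemma. ∎

## B Proof of Theorem 1

Run $\pi_{DRD}$ and $\pi^*$ in the same world, and let $G$ and $S$ be the sets of tests they perform. Define

$$W=\sum_{u\in S}\frac{c(u)X_u}{\theta_u}.$$

Two worlds that differ only at $u$ produce the same run of $\pi^*$ until $u$ is selected. So the event $\{u\in S\}$ is independent of $X_u$, and

$$\mathbb E[W]=\sum_uc(u)\,P(u\in S)=c(\pi^*).$$

We claim that in every world

$$c(G)\le c(S)+(n-1)\,W. \tag{6}$$

If no region is valid, then $G\subseteq\bigcup_rR_r\subseteq S$, and (6) holds. Otherwise $S$ contains a valid region $R$. This region is active throughout the greedy run, so by Lemma 1 each test in $G$ costs at most $\sum_{u\in R}c(u)/\theta_u\le W$. At most $n-1$ tests lie outside $S$, and (6) follows.

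Taking expectations in (6) gives $c(\pi_{DRD})\le n\,c(\pi^*)$. Finally,

$$n\le\log_2\frac1{p^h_{\min}}\le2m\ln\frac1{p^h_{\min}},$$

which gives (1) in either base. ∎

## C Proof of Theorem 2

Let the regions be all subsets of $\mathcal T$ that contain test $1$. Every other test then lies in $k=2^{n-2}$ regions. Set $\theta_1=1-\varepsilon$ and $c(1)=1$. For $u\ne1$, set $\theta_u=1/2$ and $c(u)=\gamma$, where $0<\gamma<1-2^{-k}$.

Until test $1$ is performed, no region is validated and $\{1\}$ is active. Each unperformed $u\ne1$ lies in the active region $\{1,u\}$. By (3), either outcome of $u$ multiplies $g$ by at most $2^{-k}$, so

$$\frac{\Delta(u)}{c(u)}\ge\frac{(1-2^{-k})\,g}{\gamma}>g\ge\frac{\Delta(1)}{c(1)}.$$

The greedy policy therefore performs all tests, with test $1$ last, and pays $1+(n-1)\gamma$.

The covering policy that starts with test $1$, and performs the others only if it fails, costs at most $1+\varepsilon(n-1)$. Let $\varepsilon\to0$ and $\gamma\to1-2^{-k}$. ∎

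## D Proof of Theorem 3

Let $S$ be the set of tests performed by $\sigma$, and define $W$ from $S$ as in Appendix B. As there, $\mathbb E[W]=c(\sigma)$.

**(a)** On $V$, the set $S$ contains a valid region, so (6) holds by the same argument. Its right side is always nonnegative. Multiply by $\mathbf 1_V$ and take expectations.

**(b)** The greedy policy performs at most $n$ tests, and $\sigma$ performs at least one.

**(c)** Define

$$W'=\sum_{u\in S}\frac{c(u)(1-X_u)}{1-\theta_u}.$$

The same independence gives $\mathbb E[W']=c(\sigma)$.

Consider a world outside $V$, and suppose BiSECt selects $t$ at $\mathbf x_A$. Some region $R$ is then active. The policy $\sigma$ finds a test $u\in R\cap S$ with $X_u=0$, and $u\notin A$ because $R$ is active. Since

$$q_u=\frac{1-\theta_u}{P(\neg R\mid\mathbf x_A)}\ge1-\theta_u,$$

inequality (5) gives

$$c(t)\le\frac{c(u)}{\theta_u(1-\theta_u)}\le\frac{W'}{\theta_{\min}}.$$

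Hence $c(G)\le nW'/\theta_{\min}$ outside $V$. Take expectations and add (a). ∎

## E Proof of Theorem 4

Take two edge-disjoint paths, $R_1=\{1,2\}$ and $R_2=\{3\}$. For $0<\varepsilon<1/2$, set

$$(\theta_1,\theta_2,\theta_3)=\left(\varepsilon^2,\tfrac12,\varepsilon\right),\qquad (c(1),c(2),c(3))=\left(1,\tfrac1{16\varepsilon},1\right).$$

Initially $g=1$. Each test $u$ lies in exactly one region, and $q_u\ge1-\theta_u$ as in Appendix D. By (3), a failure of $u$ leaves $g\ge(1-\theta_u)^2$. Therefore

$$\Delta(u)\le1-(1-\theta_u)^3\le3\theta_u,$$

and tests $1$ and $3$ have gain per unit cost at most $3\varepsilon$. By (4), $\Delta(2)\ge1/4$, so test $2$ has gain per unit cost at least $4\varepsilon$. BiSECt thus starts with test $2$ and pays at least $1/(16\varepsilon)$ in every world.

Now consider the deciding policy that performs test $3$, then test $1$ if test $3$ failed, and then test $2$ if test $1$ passed. It pays at most $2+X_1/(16\varepsilon)$. We have $P(X_1=1)=\varepsilon^2\le\varepsilon$. Since $P(V)\ge\varepsilon$, we also have $P(X_1=1\mid V)\le\varepsilon$. Its expected cost is therefore below $3$, with or without conditioning on $V$.

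In both cases the ratio exceeds $1/(48\varepsilon)$, whereas the factor in (1) is $4\log(2/\varepsilon^3)+1$. For $\varepsilon=10^{-4}$, the ratio exceeds $208$ and the factor is below $165$ in either base. ∎
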